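# Tensor Completion with Cross-Concentrated Sampling: A Critical Width under the Noisy XOR Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-concentrated sampling (CCS) observes random entries within $m$ selected rows and columns of a matrix. For incoherent matrices of fixed rank and condition number, Cai, Huang, Li and Needell proved that nearly linearly many samples suffice at every width $m$ above a polylogarithm. They proposed extending the model to tensors. We determine how much of this flexibility survives. For tensors of order $k\ge3$ with side $n$, bounded entries and fixed Tucker rank, a spectral estimator has vanishing mean squared error from $\max\{n,\sqrt{nm^{k-1}}\}$ samples, up to logarithms. Under the noisy XOR assumption, no polynomial-time estimator succeeds with polynomially fewer, even for rank-one sign tensors with a small constant fraction of flipped signs. Under that assumption, the critical width is therefore $n^{1/(k-1)}$.

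We also let each requested entry be returned with probability $p$. Unconditionally, sum-of-squares and low-degree methods then need about $\max\{n,1/p\}$ samples from every nonadaptive design. CCS matches this count when $p\ge n^{-k/2}\log^2n$. In contrast, an adaptive scheme estimates bounded, well-conditioned third-order tensors of fixed rank to any fixed accuracy from $O(n)$ samples whenever $p\ge n^{-3/2+\varepsilon}$.

## 1 Introduction

Low-rank completion [2] asks for a matrix or tensor from a small part of its entries. Its theory mostly assumes uniform sampling. CUR methods instead read a few rows and columns in full, which is impossible when users answer only some of the questions put to them.

Cai, Huang, Li and Needell [1] connected the two models by *cross-concentrated sampling* (CCS). One selects $m$ random rows and $m$ random columns and samples uniformly inside them. We call $m$ the *width*. Their main theorem says that the width hardly matters.

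**Theorem 1** ([1, Theorem 4], informal). *Let $X\in\mathbb R^{n\times n}$ have rank $r$, incoherence $\mu$ and condition number $\kappa$. At every width $m\ge C\kappa^2\mu^2r^2\log^2n$, it can be recovered with high probability from $O(\kappa^2\mu^2r^2n\log^2n)$ cross-concentrated samples.*

The recovery takes polynomial time. The last future direction in [1] is to extend CCS to tensors through the tensor CUR decompositions of [3].

For a tensor of order $k$, each arm of the cross unfolds into an $n\times m^{k-1}$ matrix. We show, under a standard hardness assumption, that efficient estimation from nearly linearly many noisy samples ends when this matrix becomes wider than it is tall. Neither the tensor structure within an arm nor the overlap between arms moves this boundary. We then ask whether a different set of requests could do better at the same response rate.

### 1.1 Related Work and Contributions

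#### 1.1.1 Matrix and Tensor Completion

For matrices, nuclear norm minimization is now known to attain the optimal uniform sample size $O(\mu rn\log n)$ [4, 5]. Hariri [6] determines the optimal sample sizes of nonadaptive matrix designs, where coordination saves at most a logarithm.

For tensors, known efficient methods that tolerate noise use about $n^{k/2}$ uniform samples [7, 8, 9]. Barak and Moitra [7] linked this barrier to random XOR problems and proved a sum-of-squares lower bound. That is the closest earlier lower bound, and it concerns uniform sampling, the endpoint $m=n$ of CCS.

Our nonadaptive estimator uses the familiar Gram matrix with a corrected diagonal [8, 9]. Its behavior on one unbalanced matrix is known [10]. We include a short analysis for the whole cross to show that our lower bound is tight.

#### 1.1.2 Structured Tensor Sampling

Nearly linear sample sizes are possible by reading selected fibers [3, 11, 12], sampling densely within a few slices [13], or sampling pairs of entries on a common fiber [14]. These schemes rely on obtaining the entries they ask for. A version of CCS for tubal rank appears in [15]. We study Tucker rank, the setting of [3].

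Our proofs borrow several ideas.

- Regrouping XOR variables into unbalanced indices appears in [19], and reductions between prediction and distinguishing appear in [18].
- The pseudo-expectation that we use is that of Grigoriev [20] and Schoenebeck [21].
- Our adaptive scheme multiplies observations along paths, as in [23], and contracts the tensor against weakly informative vectors, as in [24].

#### 1.1.3 Contributions

1. Under the noisy XOR assumption, we prove that every polynomial-time estimator needs $\sqrt{nm^{k-1}}\,n^{-o(1)}$ noisy cross-concentrated samples (Theorem 2). A spectral estimator attains the resulting exponent for bounded tensors of fixed rank (Theorem 4).
2. We prove an unconditional lower bound against sum-of-squares and low-degree methods for every nonadaptive design with response rate $p$ (Theorem 3). For $p\ge n^{-k/2}\log^2n$, a cross of the right width matches it (Corollary 5).
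3. For bounded, well-conditioned third-order tensors of fixed rank, we construct an adaptive scheme that reaches any fixed accuracy with $O(n)$ samples (Theorem 6). At $p=n^{-3/2+\varepsilon}$, the nonadaptive bounds are $n^{3/2-\varepsilon-o(1)}$.

Our efficient estimators are analyzed in mean squared error. We do not claim exact recovery for them.

### 1.2 Notation

The order $k\ge3$ is fixed, constants $c,C$ may depend on it, and $n\to\infty$. A tensor is a function of $e=(i_1,\dots,i_k)\in[n]^k$. For a function $f$ on a finite set, $\|f\|^2$ is the **average** of $f^2$. We write $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm of a vector.

The mode-$a$ unfolding $X_{(a)}$ is an $n\times n^{k-1}$ matrix. A tensor has *rank at most $r$* if all its unfoldings do.

| Notation | Description |
|---|---|
| $D$ | set of requested entries |
| $\Omega$ | set of observed entries |
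| $p$ | probability that a request is answered |
| $s$ | expected sample size $p\lvert D\rvert$ |
| $m$ | width of the cross |
| $G_a(X)$ | Gram matrix $n^{-k}X_{(a)}X_{(a)}^\top$ |

## 2 Sampling Model

A *design* is a nonempty set $D\subseteq[n]^k$ chosen before any answer is seen. Each of its entries joins $\Omega$ independently with probability $p$, and we observe a data tensor $Y$ on $\Omega$. A random design is handled by conditioning on it.

**Procedure 1: Tensor CCS.**

1. Choose independent uniform $m$-subsets $I_1,\dots,I_k$ of $[n]$.
2. Let the $a$-th *arm* be $I_1\times\cdots\times I_{a-1}\times[n]\times I_{a+1}\times\cdots\times I_k$, and let $D$ be the union of the arms.
3. Observe each entry of $D$ independently with probability $p$.

Here $nm^{k-1}\le|D|\le knm^{k-1}$. The case $m=n$ is uniform sampling, and $p=1$ is the Chidori CUR sampling of [3]. As in [15], we use Bernoulli sampling in place of draws with replacement.

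A *block design* partitions each mode into $n^{o(1)}$ parts and takes $D$ to be a union of *cells*, that is, products of parts. CCS is a block design with at most two parts per mode.

**Example 1.** Let a third-order tensor record the ratings that users give to movies in different contexts. A survey controls $D$, but $p$ is set by the willingness of users to answer. A small $p$ forces a wide cross, since otherwise too few answers arrive.

### 2.1 Theoretical Results

Our lower bounds use the *sign model*. Draw independent uniform $x_1,\dots,x_k\in\{\pm1\}^n$ and set $X_e=x_1(i_1)\cdots x_k(i_k)$. Obtain $Y$ by flipping each entry independently with probability $\eta$. The rank, incoherence and condition number of $X$ all equal one. The zero estimator has mean squared error one.

If no observed entry has first index $i$, then $x_1(i)$ is independent of the data and the other signs. Hence every estimator, with any adaptive or nonadaptive sampling rule of expected sample size $s$, satisfies
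$$
\mathbb E\|\widehat X-X\|^2\ge1-s/n. \tag{1}
$$

We use the following standard assumption, which goes back to [16, 17]; see also [18]. Write $z^T=\prod_{v\in T}z_v$.

**Assumption 1** (Noisy XOR). *Fix any even $K\ge4$ and any $\eta\in(0,1/2)$. Let $z\in\{\pm1\}^N$ be uniform. A sample is a uniform $K$-subset $T\subseteq[N]$ with a label. In the planted case, the label is $z^T$, flipped with probability $\eta$. In the null case, it is an independent uniform sign. Given $N^{(K-1)/2}$ independent samples, polynomial-size circuits distinguish the two cases with advantage $o(1)$.*

The usual conjecture allows $N^{K/2-\gamma}$ samples for every $\gamma>0$. It concerns uniform sampling only. We now state the main theorem. All theorems are proved in Section 4.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\varepsilon>0$ and $\eta\in(0,1/2)$. For any block design with $ps\le n^{-\varepsilon}$, every estimator computed by polynomial-size circuits satisfies*
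$$
\mathbb E\|\widehat X-X\|^2\ge1-o(1)
$$
*in the sign model. In particular, this holds for CCS whenever*
$$
s\le n^{-\varepsilon}\sqrt{nm^{k-1}}.
$$

The last statement follows from $ps=s^2/|D|$. The theorem covers every randomized polynomial-time algorithm.

**Remark 1.** The obstacle is computational. At every width, exhaustive search recovers $X$ with high probability once $s\ge C_{k,\eta}\,n\log n$.

To see this, fix an arm. Write the entrywise ratio of a competing rank-one sign tensor to $X$ as $\pm v_1\otimes\cdots\otimes v_k$, with each $v_a$ at most half negative. If there are $h$ negative coordinates in total, the two tensors disagree on at least a fraction $\max\{h,1\}/(kn)$ of the arm. By a Chernoff bound, the competitor fits the data at least as well as $X$ with probability at most $\exp(-c_{k,\eta}\,s\max\{h,1\}/n)$. There are at most $2(kn)^h$ such competitors. A union bound recovers every arm, and the arms determine $X$.

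The next result needs neither Assumption 1 nor a block structure. Identify an entry $e$ with its $k$ variables among the $kn$ sign variables $x$.

A *pseudo-expectation of even degree $d'$* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $d'$, modulo $x_v^2=1$. It satisfies $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le d'/2$. It is *consistent* if $\widetilde{\mathbb E}[(x^e-X_e)g]=0$ for all $e\in\Omega$ and $\deg g\le d'-k$. These functionals are the feasible points of the degree-$d'$ sum-of-squares relaxation.

**Theorem 3.** *Fix $\varepsilon>0$. Consider the sign model with $\eta=0$ and any design with $ps\le n^{-\varepsilon}$. For a suitable $c=c(k)>0$, put*
$$
d=\lfloor cn^{\varepsilon/(k-2)}\rfloor,\qquad d'=2\left\lfloor\frac{d}{2\log_2(kn+1)}\right\rfloor .
$$
*With probability $1-o(1)$ over $\Omega$, there is a set $E$ of at most $n^{3k/4}$ entries with the following properties.*

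1. *For $e\notin E$, every polynomial of degree at most $d$ in the observed values is uncorrelated with $X_e$. Its coefficients may depend arbitrarily on $\Omega$ and $e$.*
2. *For every realization of $X$, some consistent pseudo-expectation of degree $d'$ has $\widetilde{\mathbb E}x^e=0$ for all $e\notin E$.*

Thus low-degree estimators have error $1-o(1)$, and the relaxation cannot exclude an almost zero tensor.

**Remark 2.** Gaussian elimination modulo two solves the noiseless sign model. This is why Theorem 2 requires noise and Theorem 3 restricts the method.

## 3 Two Solvers

In this section $Y$ has independent entries in $[-1,1]$, and $X=\mathbb EY$ has rank at most $r$. This includes noiseless data. It also includes the sign model, after dividing the estimate by $1-2\eta$.

Both solvers first estimate an $r$-dimensional subspace in each mode. Given orthonormal bases $W_a\in\mathbb R^{n\times r}$, define
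$$
\phi(e)=n^{k/2}\,[W_1]_{i_1,:}\otimes\cdots\otimes[W_k]_{i_k,:}\in\mathbb R^{r^k}. \tag{2}
$$
The coordinates of $\phi$ are orthonormal functions on $[n]^k$.

### 3.1 A Spectral Solver for CCS

**Algorithm 1.** Put $h=\lfloor m/2\rfloor$, $M=h^{k-1}$ and $q=p/2$.

1. From each $I_a$, extract $I_a',I_a''$ distributed as two independent uniform $h$-subsets of $[n]$. From $\Omega$, extract two independent samples $\Omega',\Omega''$ of rate $q$.
2. Let $Z_a\in\mathbb R^{n\times M}$ be the unfolding of $Y$ on the $a$-th arm of the sets $I_b'$, with zeros outside $\Omega'$. Let $\widehat G_a$ be $Z_aZ_a^\top/(q^2nM)$ with its diagonal set to zero.
3. Let $W_a$ contain eigenvectors for the $r$ largest eigenvalues of $\widehat G_a$.
4. Output $\widehat X_e=\langle\widehat c,\phi(e)\rangle$, where
$$
\widehat c=\frac1{qh^k}\sum_{e\in\Omega''\cap(I_1''\times\cdots\times I_k'')}Y_e\,\phi(e).
$$

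For Step 1, draw two independent $h$-subsets of $[n]$ and map their union into $I_a$ by a uniform injection. The two samples are obtained by thinning, which is possible because $1-(1-q)^2\le p$.

**Theorem 4.** *Let $m\ge2$, and suppose that*
$$
\Delta:=\frac{n\log n}{s}+\frac{nm^{k-1}\log^2n}{s^2}\le1.
$$
*Then Algorithm 1 runs in polynomial time and satisfies*
$$
\mathbb E\|\widehat X-X\|^2\le Cr^k\big(\sqrt\Delta+m^{-1/2}\big).
$$

**Corollary 5.** *Fix $r$.*

1. *Let $m=n^{\beta+o(1)}$ and $s=n^{\sigma+o(1)}$, and put*
$$
\sigma^*=\max\Big\{1,\frac{1+(k-1)\beta}{2}\Big\}.
$$
*If $\sigma>\sigma^*$, the error of Algorithm 1 tends to zero. If $\sigma<\sigma^*$ and Assumption 1 holds, every polynomial-time estimator has error at least $1-o(1)$ in the sign model with fixed $\eta\in(0,1/2)$.*
2. *If $p\ge n^{-k/2}\log^2n$, some width gives error $o(1)$ with $s=O((n+1/p)\log^3n)$.*

*Proof.* Part 1 combines (1) with Theorems 2 and 4. Note that $s/n\to\infty$ forces $m\to\infty$.

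For Part 2, take the least $m$ with $pnm^{k-1}\ge(n+1/p)\log^3n$. For large $n$ we have $m\le n$, and $m\to\infty$. Since $nm^{k-1}\le s/p$, we get $\Delta\le2/\log n$. ∎

In particular, $\sigma^*=1$ exactly when $\beta\le1/(k-1)$. For third-order tensors the critical width is $\sqrt n$. At $k=2$ the same formula allows every width, in agreement with Theorem 1.

### 3.2 An Adaptive Solver

Now let $k=3$. Each entry is *available* independently with probability $p$, once and for all. A request returns $Y_e$ if $e$ is available and nothing otherwise. Requests may depend on earlier answers. The sample size is the number of entries returned.

**Theorem 6.** *Fix $r$ and $\lambda,\varepsilon,\tau>0$. Suppose that $p\ge n^{-3/2+\varepsilon}$ and that every nonzero eigenvalue of each $G_a(X)$ is at least $\lambda$. There is a polynomial-time adaptive algorithm with expected sample size $O(n)$ such that $\mathbb E\|\widehat X-X\|^2\le\tau$ for large $n$. The implied constant depends on $r,\lambda,\varepsilon,\tau$.*

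The order $n$ is optimal by (1). Under Assumption 1 the exponent $3/2$ is also optimal, because for $p\le n^{-3/2-\varepsilon}$ Theorem 2 applies even when every entry is requested.

The algorithm repeats one operation. Split the three modes into two nonempty groups, and write an entry as $(u,v)$. A *list* is a set $A$ of indices $u$ with weights $w_u\in[-1,1]$.

To *push* the list with target $Q$, visit the indices $v$ in random order. For each $v$, request the entries $(u,v)$, $u\in A$, in random order until one is answered. If $(u,v)$ is answered, put $v$ in a new list with weight $w_uY(u,v)$. Stop when the new list has $Q$ elements. The push fails if this never happens.

Each push uses its own independent availability mask. Section 4.4 shows how to simulate these masks.

**Algorithm 2.** Assume $\varepsilon\le1/4$ without loss of generality. Put $L=\lceil1/\varepsilon\rceil$, $\gamma=1/(2L)$ and $Q_t=\lceil n^{t\gamma}\rceil$. A level-$t$ list in mode $a$ has $Q_t$ elements and is built recursively.

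1. At level $0$, take one uniform index with weight one.
2. For $1\le t\le L$, build a level-$(t-1)$ list in mode $a$. Push it to the other two modes with target $\lceil n^{1/2+(t-1)\gamma}\rceil$. Push the result back with target $Q_t$.
3. For $L<t\le2L$, build independent level-$(t-1)$ lists in the other two modes. Take their Cartesian product, multiply the weights, and push with target $Q_t$.

A level-$2L$ list is a vector $w\in[-1,1]^n$. For a large constant $J$, average $ww^\top/n$ over $J$ independent such lists in mode $a$. Call the result $\widehat\Sigma_a$, and let $W_a$ contain its top $r$ eigenvectors.

Finally, with one more mask, request entries in random order until $n$ are answered. Let $\widehat c$ be the average of $Y_e\phi(e)$ over them. Output $\langle\widehat c,\phi(e)\rangle$, clipped to $[-1,1]$. If any step fails, output zero.

Step 3 samples an arm of a cross. Its index sets were found through earlier answers, so they already carry weak information about the factors. Uniformly chosen index sets carry none.

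## 4 Proofs

### 4.1 Proof of Theorem 2

We may assume $\varepsilon\le1$. Suppose an estimator has error at most $1-4\alpha$ for a constant $\alpha>0$ and infinitely many $n$. Clipping it to $[-1,1]$ does not increase the error. Then $\mathbb E[\widehat X_eX_e]\ge2\alpha$ for a uniform entry $e$.

Let $\nu=n^{o(1)}$ bound the number of parts per mode. Cells with fewer than $\alpha n^k/\nu^k$ entries cover at most a fraction $\alpha$ of $[n]^k$. Hence some cell $\mathcal C^*$ of size $n^{k-o(1)}$ satisfies
$$
\alpha^*:=\mathbb E[\widehat X_eX_e]\ge\alpha\qquad\text{for uniform }e\in\mathcal C^*.
$$
This cell need not lie in $D$.

*Parameters.* Put $B=\lfloor n^{\varepsilon/(k+4)}\rfloor$. For a part $P$, let $\ell(P)=\lfloor\log_B|P|\rfloor+1$. For a cell $\mathcal C$, let $\ell(\mathcal C)$ be the sum over its $k$ parts. Then
$$
\log_B|\mathcal C|\le\ell(\mathcal C)\le\log_B|\mathcal C|+k.
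$$
Let $K$ be the least even integer that is at least $\log_B|D|+k$. Thus $K\ge4$, and every cell in $D$ has $\ell(\mathcal C)\le K$. Moreover,
$$
p^2\le\frac{n^{-\varepsilon}}{|D|}\le B^{-(k+4)}B^{-(K-k-2)}=B^{-K-2}. \tag{3}
$$
Write $\ell^*=\ell(\mathcal C^*)$. We have $\ell^*\ge k\log_Bn-o(1)$, $K\le k\log_Bn+k+2$ and $\log_Bn\ge k+4$. Therefore $K\le2\ell^*$ for large $n$.

All $\ell(P)$ are bounded by a constant $\ell_0$, and $K$ is bounded. Pass to a subsequence on which $K$ is constant. We attack noisy $K$-XOR on
$$
N=K+k\nu\ell_0B=B^{1+o(1)}
$$
variables. The first $K$ are *padding variables*, whose values we will guess.

*Encoding entries.* Give each part $P$ its own $\ell(P)$ disjoint groups of $B$ non-padding variables. Number the elements of $P$ in base $B$. For an index $i\in P$ in mode $a$, let $S_a(i)$ contain, from each group, the variable named by the corresponding digit. Set $S(e)=\bigcup_aS_a(i_a)$.

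For $e\in D$, add the first $K-|S(e)|$ padding variables to $S(e)$ to obtain a $K$-set $T(e)$. The map $e\mapsto T(e)$ is injective, because $T(e)$ reveals all parts and digits.

*Predicting a parity.* Let $S$ be any set of $\ell^*$ non-padding variables. Choose $e^*$ uniformly in $\mathcal C^*$, and permute the non-padding variables in the encoding so that $S(e^*)=S$.

Take a fresh Poisson number of XOR samples, with mean $-\log(1-p)\binom NK$. Each $K$-set occurs among them independently with probability $p$. Let $\Omega$ consist of those $e\in D$ for which $T(e)$ occurs.

Draw fresh uniform signs $g_a(i)$, and put $g_e=\prod_ag_a(i_a)$. For $e\in\Omega$, define $Y_e$ as the product of $g_e$, the first label attached to $T(e)$, and the guessed values of the padding variables in $T(e)$. Run the estimator and return $V=g_{e^*}\widehat X_{e^*}$.

Suppose the samples are planted and the guess is correct. Then $Y$ is a noisy observation of the sign tensor with factors
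$$
x_a(i)=g_a(i)\,z^{S_a(i)}.
$$
Conditionally on $z$, $e^*$ and the encoding, these factors are independent and uniform. So the estimator receives exactly the sign model on $D$. Since $X_{e^*}=g_{e^*}z^S$,
$$
\mathbb E[V\mid z,S]=\alpha^*z^S. \tag{4}
$$

*Distinguishing.* A trial starts with one fresh sample, consisting of a set $T$ and a label $y$. If $T$ contains a padding variable, which has probability $o(1)$, the score is zero.

Otherwise, split $T$ into equal halves and add the same $\ell^*-K/2$ further non-padding variables to both. This gives sets $S_1,S_2$ of size $\ell^*$ with $S_1\triangle S_2=T$. Run the predictor independently on the two sets, and use the score $yV_1V_2\in[-1,1]$.

In the null case, the score has mean zero for every guess. In the planted case with the correct guess, (4) shows that its mean given $z$ is $(1-o(1))(1-2\eta)(\alpha^*)^2$.

Run a large constant number of trials for each of the $2^K$ guesses. Accept if some guess has average score above $(1-2\eta)\alpha^2/2$. The trials are independent given $z$, so Chebyshev's inequality makes both error probabilities at most $1/4$.

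By (3), the expected number of XOR samples used is
$$
O(1+pN^K)\le N^{K/2-1+o(1)}.
$$
By Markov's inequality, the budget $N^{(K-1)/2}$ is exceeded with probability $o(1)$. The procedure has size polynomial in $n$, and hence in $N$. Its internal randomness can be fixed by averaging. This contradicts Assumption 1. ∎

### 4.2 Proof of Theorem 3

For $F\subseteq D$, let $\partial F$ be the set of variables that occur in an odd number of entries of $F$. Put $f(x)=\sum_{e\in D}x^e$.

Bonami's inequality [22, Theorem 9.21] states that a degree-$k$ polynomial in independent uniform signs satisfies $\|f\|_{L^u}\le(u-1)^{k/2}\|f\|_{L^2}$ for $u\ge2$. Here $\|f\|_{L^2}^2=|D|$. For any family $\mathcal S$ of sets of variables, Cauchy–Schwarz therefore gives
$$
t!\,\#\{F\subseteq D:|F|=t,\ \partial F\in\mathcal S\}
\le\mathbb E_x\Big[f^t\sum_{S\in\mathcal S}x^S\Big]
\le(2t)^{kt/2}|D|^{t/2}|\mathcal S|^{1/2}.
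$$
Each such $F$ lies in $\Omega$ with probability $p^t$. Use $t!\ge(t/3)^t$ and $p^2|D|=ps$. For small $c$ and $1\le t\le2d$, we obtain
$$
\mathbb E\,\#\{F\subseteq\Omega:|F|=t,\ \partial F\in\mathcal S\}
\le|\mathcal S|^{1/2}\big(3\cdot2^{k/2}t^{(k-2)/2}\sqrt{ps}\big)^t
\le|\mathcal S|^{1/2}2^{-t}. \tag{5}
$$

Let $E$ be the set of entries equal to $\partial F$ for some $F\subseteq\Omega$ with $|F|\le d$. Applying (5) to the family of all entries gives $\mathbb E|E|\le n^{k/2}$. Hence $|E|\le n^{3k/4}$ with probability $1-o(1)$. The expectation of $X_e\prod_{e'\in F}X_{e'}$ vanishes unless $\partial F=e$, which proves Part 1.

There are at most $(kn+1)^{d'}\le2^d$ sets of at most $d'$ variables. By (5), with probability at least $1-2^{-d/2}$, no $F\subseteq\Omega$ has both $d<|F|\le2d$ and $|\partial F|\le d'$. On this event, consider
$$
\mathcal F=\{\partial F:F\subseteq\Omega,\ |F|\le d,\ |\partial F|\le d'\}.
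$$
This family is closed under symmetric differences of size at most $d'$.

Let $z$ be the true sign vector. Define $\widetilde{\mathbb E}x^S=z^S$ for $S\in\mathcal F$, and zero otherwise. On sets of size at most $d'/2$, the relation $S\triangle S'\in\mathcal F$ is an equivalence relation. The moment matrix is thus block diagonal, with positive semidefinite blocks $(z^Sz^{S'})$.

For $e\in\Omega$ and $|S|\le d'-k$, we have $S\in\mathcal F$ if and only if $S\triangle e\in\mathcal F$. This gives consistency. Every entry in $\mathcal F$ belongs to $E$, which proves Part 2. ∎

### 4.3 Proof of Theorem 4

Put $\zeta=\max_an^{-k/2}\|(Y-X)_{(a)}\|_2\le2$. An $n_1\times n_2$ matrix with independent centered entries in $[-2,2]$ has expected norm $O(\sqrt{n_1}+\sqrt{n_2})$ [26, Section 4.4]. Also, the unfoldings of $X$ and $Y$ have norm at most $n^{k/2}$. Hence
$$
\mathbb E\zeta\le Cn^{-1/2},\qquad\|G_a(Y)-G_a(X)\|_2\le2\zeta. \tag{6}
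$$

**Lemma 7.** *Let $\Sigma_a$ have rank at most $r$, with $\Sigma_a\succeq\theta G_a(X)$ for some $\theta>0$. Let $W_a$ contain the top $r$ eigenvectors of a symmetric matrix $\widehat\Sigma_a$. Let $\Pi$ be the orthogonal projection onto the span of the functions in (2). Then*
$$
\|X-\Pi Y\|^2\le\frac{2r}\theta\sum_a\|\widehat\Sigma_a-\Sigma_a\|_2+r\zeta^2.
$$

*Proof.* Put $P_a=W_aW_a^\top$. The projections in different modes commute, so
$$
\|X-\Pi X\|^2\le\sum_a\operatorname{tr}\big((I-P_a)G_a(X)\big)\le\theta^{-1}\sum_a\operatorname{tr}\big((I-P_a)\Sigma_a\big).
$$
Let $P_a^*$ be a rank-$r$ orthogonal projection whose range contains that of $\Sigma_a$. Since $P_a$ maximizes $\operatorname{tr}(P\widehat\Sigma_a)$ among rank-$r$ orthogonal projections,
$$
\operatorname{tr}\big((I-P_a)\Sigma_a\big)\le\operatorname{tr}\big((P_a^*-P_a)(\Sigma_a-\widehat\Sigma_a)\big)\le2r\|\widehat\Sigma_a-\Sigma_a\|_2.
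$$
Finally, $\Pi(Y-X)$ is orthogonal to $X-\Pi X$. Its squared norm is at most $n^{-k}\|P_1(Y-X)_{(1)}\|_{\mathrm F}^2\le r\zeta^2$. ∎

**Lemma 8.** *Let $F$ be a vector-valued function on $[n]^j$. Its average over a product of $j$ independent uniform $h$-subsets is unbiased for its full average. The mean squared error is at most $(j/h)\operatorname{avg}|F|^2$.*

*Proof.* Restrict the coordinates to their subsets one at a time. The successive averages form a martingale. Each increment is the error of a mean of $h$ values drawn without replacement. By Jensen's inequality, its second moment is at most $h^{-1}\operatorname{avg}|F|^2$. ∎

We also use [25, Theorem I]. For independent centered symmetric $n\times n$ matrices $A_j$,
$$
\mathbb E\Big\|\sum_jA_j\Big\|_2\le C\sqrt{\log n}\,\Big\|\sum_j\mathbb EA_j^2\Big\|_2^{1/2}+C\log n\,\Big(\mathbb E\max_j\|A_j\|_2^2\Big)^{1/2}. \tag{7}
$$

*Subspaces.* Condition on $Y$ and the index sets. Let $z_j$ be the columns of $Z_a$, and let $H_j$ be $z_jz_j^\top$ with its diagonal removed. These $M$ matrices are independent.

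The diagonal entries of $\mathbb EH_j^2$ are at most $nq^2$, and its other entries have absolute value at most $nq^3$. Thus $\|\mathbb EH_j^2\|_2\le nq^2+n^2q^3$. Moreover, $\|H_j\|_2\le|z_j|^2$, which is bounded by a $\operatorname{Binomial}(n,q)$ variable. The maximum of these $M$ variables has root mean square $O(nq+\log n)$.

Apply (7) to $H_j-\mathbb EH_j$ and divide by $q^2nM$. Since $qnM\ge cs$, the expected spectral deviation of $\widehat G_a$ from its conditional mean is at most
$$
C\sqrt{\frac{\log n}{q^2nM}+\frac{\log n}{qM}}+C\Big(\frac{\log n}{qM}+\frac{\log^2n}{q^2nM}\Big)\le C\sqrt\Delta.
$$

Up to a diagonal matrix of norm at most $1/n$, that conditional mean is the average of $yy^\top/n$ over the selected columns $y$ of $Y_{(a)}$. Each such matrix has Frobenius norm at most one. Lemma 8 and (6) now give
$$
\mathbb E\|\widehat G_a-G_a(X)\|_2\le C(\sqrt\Delta+m^{-1/2}).
$$
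By Lemma 7 with $\theta=1$, we have $\mathbb E\|X-\Pi Y\|^2\le Cr(\sqrt\Delta+m^{-1/2})$.

*Coefficients.* Condition on $Y$ and the $W_a$. The sets $I_a''$ and the mask defining $\Omega''$ are independent of these. So $\widehat c$ is unbiased for $\operatorname{avg}_eY_e\phi(e)$, the coefficient vector of $\Pi Y$. Since $\operatorname{avg}|\phi|^2=r^k$, Lemma 8 and the variance of Bernoulli sampling give
$$
\mathbb E\|\widehat X-\Pi Y\|^2\le r^k\Big(\frac kh+\frac1{qh^k}\Big)\le\frac{Cr^k}m.
$$
Here we used $qh^k\ge csm/n\ge cm$. The triangle inequality finishes the proof. ∎

### 4.4 Proof of Theorem 6

*Masks and sample size.* Algorithm 2 uses a constant number $R$ of masks, depending on $L$ and $J$. Give each the rate $q=n^{-3/2+\varepsilon}/R$, and put $p'=1-(1-q)^R\le p$.

When an entry is first needed, request it with probability $p'/p$. If it is returned, draw its $R$ mask bits as independent $\operatorname{Bernoulli}(q)$ variables conditioned on not all being zero. Otherwise set all the bits to zero. This produces exactly $R$ independent masks.

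Each simulated request causes at most $p'\le Rq$ real answers in expectation. It receives a simulated answer with probability $q$, given the earlier simulated answers. Each mask supplies at most $n$ simulated answers. The expected real sample size is therefore at most $R^2n$.

*Every push succeeds with high probability.* A push from $A$ accepts each $v$ independently with probability $1-(1-q)^{|A|}\ge\frac12\min\{1,q|A|\}$.

In Step 2, the expected numbers of acceptable indices have orders $n^{1/2+(t-1)\gamma+\varepsilon}$ and $n^{(t-1)\gamma+\varepsilon}$. In Step 3 we have $(t-1)\gamma\ge1/2$, so the expected number has order at least $\min\{n,n^{(t-1)\gamma+\varepsilon}\}$.

Since $\gamma\le\varepsilon/2$, these exceed their targets by unbounded factors for $t<2L$, and Chebyshev's inequality applies. For $t=2L$ we have $q|A|\ge\sqrt n/R$, so all $n$ indices are accepted with probability $1-o(1)$. The final sampling step also succeeds with probability $1-o(1)$.

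The output is bounded, so failures contribute $o(1)$ to the error. We condition on success from now on. This event does not depend on $Y$. By symmetry, it does not bias the selected indices or their weights.

*What a push computes.* Condition on $Y$. Define the *response* of a list by
$$
\rho(v)=\frac1{|A|}\sum_{u\in A}w_uY(u,v)\in[-1,1].
$$
Its push is a uniform $Q$-subset whose weights are independent, with means $\rho(v)$. Call this a *$Q$-sample of $\rho$*.

At each point $u$, the response of this new list has mean $\operatorname{avg}_v\rho(v)Y(u,v)$ and variance at most $1/Q$. Indeed, it averages $Q$ terms bounded by one, drawn without replacement.

Now take the product of independent $Q$-samples of $\rho_1$ and $\rho_2$. Apply the same argument to one factor at a time. The response at $i$ has mean $\operatorname{avg}_{j,l}\rho_1(j)\rho_2(l)Y(i,j,l)$ and variance at most $2/Q$.

Replace every such response by the exact contraction, keeping the random starting indices. This defines ideal vectors
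$$
f_a^{(L)}=n\,G_a(Y)^L\mathbf e_{i_0},\qquad
f_a^{(t)}=n^{-2}\,Y_{(a)}\big(f_b^{(t-1)}\otimes f_c^{(t-1)}\big)\quad(t>L).
$$
Here $\mathbf e_{i_0}$ is a uniformly random coordinate vector, $b,c$ are the other two modes, and the two factors are independent.

For functions bounded by one, each contraction is $1$-Lipschitz in each argument with respect to $\|\cdot\|$. There are constantly many contractions, and every target is at least $n^\gamma$. By induction, a level-$2L$ list $w$ is an $n$-sample of a function $\rho$ with $\mathbb E\|\rho-f_a^{(2L)}\|^2=o(1)$, uniformly in $Y$.

*Second moments.* The matrices $\Sigma_a^{(t)}(Y)=\mathbb E[f_a^{(t)}f_a^{(t)\top}]/n$ satisfy
$$
\Sigma_a^{(L)}=G_a(Y)^{2L},\qquad
\Sigma_a^{(t)}=n^{-3}\,Y_{(a)}\big(\Sigma_b^{(t-1)}\otimes\Sigma_c^{(t-1)}\big)Y_{(a)}^\top. \tag{8}
$$
Given $\rho$, the mean of $ww^\top/n$ differs from $\rho\rho^\top/n$ by a diagonal matrix of norm at most $1/n$. Also $\|ww^\top/n\|_{\mathrm F}\le1$. Averaging $J$ independent copies therefore gives
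$$
\mathbb E\|\widehat\Sigma_a-\Sigma_a^{(2L)}(Y)\|_2\le J^{-1/2}+o(1).
$$

Define $\Sigma_a^{(t)}(X)$ by (8) with $X$ in place of $Y$. These matrices have rank at most $r$. Every unfolding in the recursion has norm at most one after division by $n^{3/2}$. So $\Sigma_a^{(2L)}(Y)$ and $\Sigma_a^{(2L)}(X)$ differ by at most $C_L\zeta$ in spectral norm.

We claim that $\Sigma_a^{(t)}(X)\succeq\theta_tG_a(X)$, where
$$
\theta_L=\lambda^{2L-1},\qquad\theta_t=(\lambda\theta_{t-1})^2.
$$
The case $t=L$ follows from the eigenvalue assumption. For the inductive step, let $P_b^*$ project onto the range of $G_b(X)$. Then $\Sigma_b^{(t-1)}(X)\succeq\lambda\theta_{t-1}P_b^*$, and likewise in mode $c$. Since $X_{(a)}(P_b^*\otimes P_c^*)=X_{(a)}$, the claim follows from (8).

Lemma 7 and (6) now yield
$$
\mathbb E\|X-\Pi Y\|^2\le\frac{6r}{\theta_{2L}\sqrt J}+o(1).
$$
The last $n$ answers form a uniform subset of $[n]^3$, independent of $\Pi$. Before clipping, we thus have $\mathbb E\|\widehat X-\Pi Y\|^2\le r^3/n$. Clipping does not increase the distance to $X$. A sufficiently large constant $J$ makes the total error at most $\tau$. ∎

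## 5 Conclusion and Future Directions

For matrices, the width of the cross can be chosen almost freely. For noisy tensors of order $k$, under the noisy XOR assumption, efficient estimation keeps this freedom only up to width $n^{1/(k-1)+o(1)}$. Beyond it, the required sample size is $\sqrt{nm^{k-1}}$ up to subpolynomial factors. At a given response rate, no nonadaptive design lets sum-of-squares or low-degree methods improve on the exponent of CCS. For well-conditioned third-order tensors, choosing the cross adaptively restores a linear sample size.

Three questions remain. First, our reduction covers block designs, and hardness for all polynomial-time algorithms under arbitrary designs is open. Second, we have not optimized the dependence on rank, and the constant in Theorem 6 grows rapidly as $\varepsilon$ decreases. Third, we do not know the best adaptive sample size for tensors of higher order.
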